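# A short convergence proof for the affine scaling algorithm with the Qian–Liao–Sun step size rule in convex semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** With the classical step sizes, the affine scaling algorithm can converge to a non-optimal point of a semidefinite program. Qian, Liao and Sun introduced an Armijo-type rule that removes this defect for continuously differentiable convex objectives, linearly independent equality constraints and any interior feasible starting point. They proved that, if the optimal solution set is nonempty and bounded, the iterates are bounded and all their accumulation points are optimal. This paper gives a short, self-contained proof of their theorem. The argument telescopes one elementary inequality for the inverses of the iterates, and needs no log-determinant potential, interior comparison point or majorization theorem. It also shows that, under the same rule, the objective values tend to the infimum even if the optimal solution set is unbounded or empty.

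**Keywords** Affine scaling · Convex semidefinite programming · Armijo rule · Global convergence

**Mathematics Subject Classification** 90C22 · 90C25 · 90C51

## 1 Introduction

We work in the space $\mathcal S^n$ of real symmetric $n\times n$ matrices, with inner product $A\bullet B=\operatorname{tr}(AB)$. We write $A\succeq B$ (respectively $A\succ B$) when $A-B$ is positive semidefinite (respectively definite). The problem of interest is

$$
\inf\ f(X)\quad\text{s.t.}\quad A_i\bullet X=b_i,\ \ i=1,\dots,m,\qquad X\succeq0, \tag{P}
$$

with data $A_i\in\mathcal S^n$, $b\in\mathbb R^m$ and a convex, continuously differentiable objective $f:\mathcal S^n\to\mathbb R$. Let $\mathcal P^+$ be the feasible set, let $\mathcal P^{++}$ be the set of positive definite feasible matrices, and let $f^*\ge-\infty$ be the optimal value.

Affine scaling goes back to Dikin [5]. For convex programs over a polyhedron, first-order versions were analyzed under nondegeneracy assumptions by Gonzaga and Carlos [6] and by Tseng, Bomze and Schachinger [10]. A related family of methods on the orthant is studied in [3]. For semidefinite programs, Muramatsu [8] showed that both the short and the long step versions can fail, already for linear $f$. Qian, Liao and Sun [9] then found a step size rule, recalled in Sect. 3, that works without nondegeneracy. Their main result [9, Theorem 2] is the subject of this paper.

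The only earlier proof that we know is the one in [9]. It constructs an interior comparison point $Y$ and, following an idea of Losert and Akin [7], uses the potential $\ln\det X+Y\bullet X^{-1}$. The derivative of this potential along each step is expanded and estimated term by term, using a lower bound on the dual estimate and a resolvent bound. A majorization theorem then keeps the iterates away from the boundary, and a subsequence argument controls the backtracking.

Our proof keeps only the term $Y\bullet X^{-1}$, which is nonnegative for every feasible $Y$. Suppose that the objective values stay above $f(Y)$ by a fixed margin. A scalar inequality, applied to eigenvalues and telescoped, shows that the step sizes are summable. Summable steps force the iterates to converge to a positive definite matrix. Near such a limit the rule always accepts its first trial step, and these trial steps are not summable. This argument uses no assumption on the optimal solution set. Nonemptiness and boundedness of that set are needed only to bound the iterates and the directions.

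Several ingredients have precedents. The final contradiction with the divergence of the trial steps is that of [9], and the treatment of the Armijo test is standard [2]. Along the continuous affine scaling trajectory, the derivative of $X^{-1}$ is the dual slack estimate. This fact underlies the barrier description of the trajectory in [1], and Tseng and Luo [11] proved optimality in linear programming by averaging dual estimates.

The closest precedent for our first step is the work of De Marchi, Malitsky and Taylor [4] on mirror descent with a logarithmic barrier $\phi$. They telescope $\langle\nabla\phi(x),x-x_*\rangle$, which equals $X_*\bullet X^{-1}-n$ for $\phi=-\ln\det$. In continuous time they absorb the remainder into the decrease of $f$ by the arithmetic–geometric mean inequality [4, Sect. 4.2]. We use the same device for the affine scaling step, which is not a mirror step, and without their relative smoothness assumption. No result of these papers is needed in our proofs.

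Below, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. For $X\succ0$, define $u(X)\in\mathbb R^m$ by the linear system

$$
\sum_{j=1}^m\big(A_i\bullet XA_jX\big)\,u_j(X)=A_i\bullet X\nabla f(X)X,\qquad i=1,\dots,m. \tag{1}
$$

As in [8, 9], the dual slack estimate and the affine scaling direction are

$$
S(X)=\nabla f(X)-\sum_{j=1}^m u_j(X)A_j,\qquad D(X)=-XS(X)X. \tag{2}
$$

Section 2 collects the facts about $D(X)$ that we need, and Sect. 3 recalls the step size rule. The main theorem is proved in Sect. 4. Section 5 adapts the proof to the longer steps allowed in [9] for diagonal problems, and Sect. 6 concludes.

## 2 Properties of the affine scaling direction

The first two assumptions are in force everywhere. The third is used only where it is named.

**Assumption 1** $\mathcal P^{++}\neq\emptyset$.

**Assumption 2** $A_1,\dots,A_m$ are linearly independent.

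**Assumption 3** The set of optimal solutions of (P) is nonempty and bounded.

The coefficient matrix of (1) is the Gram matrix of the linearly independent matrices $X^{1/2}A_iX^{1/2}$. Hence $u$, $S$ and $D$ are well defined and continuous on the positive definite cone. Put

$$
H(X)=X^{1/2}S(X)X^{1/2},\qquad h(X)=\|H(X)\|_F,
$$

so that

$$
X+\alpha D(X)=X^{1/2}\big(I-\alpha H(X)\big)X^{1/2}. \tag{3}
$$

**Lemma 1** *For $X\in\mathcal P^{++}$ and $Y\in\mathcal P^+$,*

$$
A_i\bullet D(X)=0\quad(i=1,\dots,m),\qquad \nabla f(X)\bullet D(X)=-h(X)^2, \tag{4}
$$

$$
f(X)-f(Y)\le S(X)\bullet(X-Y). \tag{5}
$$

*Proof* The first identity in (4) restates (1). Thus both $D(X)$ and $X-Y$ are orthogonal to every $A_i$, and in inner products with them we may replace $\nabla f(X)$ by $S(X)$. This gives $\nabla f(X)\bullet D(X)=S(X)\bullet D(X)=-h(X)^2$. It also turns the gradient inequality for the convex function $f$ into (5). □

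## 3 The step size rule

The rule of [9] uses constants $\beta,\sigma,\tau\in(0,1)$, a positive sequence $\{a_k\}$ and a scalar function $c$ such that

$$
a_k\to0,\qquad \sum_k a_k=\infty,\qquad c_1x\le c(x)\le\max(c_2x,c_3)\quad(x>0),
$$

where $0<c_1\le c_2$ and $c_3>0$. Let $\rho(X)=\sup\{\rho>0\mid X+\rho D(X)\succ0\}\in(0,\infty]$. By (3), for $\alpha>0$,

$$
\alpha\le\tau\rho(X)\iff\alpha H(X)\preceq\tau I. \tag{6}
$$

Starting from any $X_0\in\mathcal P^{++}$, the algorithm sets

$$
X_{k+1}=X_k+\alpha_kD_k,\qquad k=0,1,\dots, \tag{7}
$$

where $S_k,D_k,H_k,h_k$ are the values of $S,D,H,h$ at $X_k$. The step size is found in two stages.

**Stage 1.** Compute the first trial step

$$
\bar\alpha_k=\min\left\{\frac{a_k}{\|S_kX_k\|\,c(\|S_k\|)},\ \tau\rho(X_k)\right\}. \tag{8}
$$

**Stage 2.** Take for $\alpha_k$ the largest $\alpha\in\{\bar\alpha_k\beta^l\mid l=0,1,\dots\}$ that passes the Armijo test, which by (4) reads

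$$
f(X_k+\alpha D_k)\le f(X_k)-\sigma\alpha h_k^2. \tag{9}
$$

If $S_k=0$, then $X_k$ is optimal by (5) and the algorithm stops. As in [9], we consider runs in which this never happens. Then $h_k>0$, so by (4) all small $\alpha>0$ pass (9), and $\alpha_k>0$ is well defined.

## 4 Optimality of the affine scaling algorithm

The proof rests on the following inequality.

**Lemma 2** *Let $X\succ0$, $S=S(X)$ and $0<\alpha\le\tau\rho(X)$. Then*

$$
\big(X+\alpha D(X)\big)^{-1}\preceq X^{-1}+\alpha S+\frac{\alpha^2}{1-\tau}\,SXS. \tag{10}
$$

*Proof* For every real $t\le\tau$,

$$
\frac1{1-t}=1+t+\frac{t^2}{1-t}\le1+t+\frac{t^2}{1-\tau}.
$$

By (6) this applies to the eigenvalues of $\alpha H$, where $H=H(X)$. Hence $(I-\alpha H)^{-1}\preceq I+\alpha H+\alpha^2H^2/(1-\tau)$. Multiply on the left and on the right by $X^{-1/2}$ and use (3). □

**Theorem 1** *Under Assumptions 1 and 2, let $\{X_k\}$ be generated by (7)–(9) from any $X_0\in\mathcal P^{++}$. Then*

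(i) *$X_k\in\mathcal P^{++}$ and $\{f(X_k)\}$ is nonincreasing; if Assumption 3 holds, then $\{X_k\}$ and $\{D_k\}$ are bounded;*

(ii) *$f(X_k)\to f^*$, and so every accumulation point of $\{X_k\}$ is an optimal solution of (P).*

With Assumption 3, this contains all of [9, Theorem 2].

*Proof* **Proof of (i).** By (3) and (6), $X_{k+1}\succeq(1-\tau)X_k$. Together with (4), this gives $X_k\in\mathcal P^{++}$ by induction. Monotonicity follows from (9).

Under Assumption 3, fix an optimal $X^*$ and $R>0$ such that all optimal solutions are at distance less than $R$ from $X^*$. By compactness, there is $\eta>0$ with $f\ge f^*+\eta$ at all feasible points at distance $R$ from $X^*$. If $\|X_k-X^*\|>R$, convexity on the segment $[X^*,X_k]$ gives

$$
\eta\,\|X_k-X^*\|/R\le f(X_k)-f^*\le f(X_0)-f^*.
$$

So $\{X_k\}$ is bounded. By (4), $h_k^2=\big(X_k^{1/2}\nabla f(X_k)X_k^{1/2}\big)\bullet H_k$, whence $h_k\le\|X_k\|\,\|\nabla f(X_k)\|_F$. Since $\|D_k\|\le\|X_k\|h_k$, the sequence $\{D_k\}$ is bounded too.

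**Proof of (ii).** Suppose that $\lim f(X_k)>f^*$. Then there are $Y\in\mathcal P^+$ and $\delta>0$ with $f(X_k)\ge f(Y)+\delta$ for all $k$. In particular $\{f(X_k)\}$ is bounded below, and summing (9) gives

$$
\sum_k\alpha_kh_k^2<\infty. \tag{11}
$$

*Step 1: the step sizes are summable.* We have $S_k\bullet X_k=\operatorname{tr}H_k\le\sqrt n\,h_k\le\delta/4+nh_k^2/\delta$. Hence, by (5),

$$
Y\bullet S_k\le S_k\bullet X_k-\delta\le\frac n\delta h_k^2-\frac{3\delta}4.
$$

By (8), $\alpha_k\|S_kX_kS_k\|\le a_k\|S_k\|/c(\|S_k\|)\le a_k/c_1\to0$. So there is $K$ such that

$$
\frac{\alpha_k}{1-\tau}\,Y\bullet S_kX_kS_k\le\frac\delta4\qquad(k\ge K). \tag{12}
$$

Taking the inner product of (10) with $Y\succeq0$ now gives

$$
Y\bullet X_{k+1}^{-1}\le Y\bullet X_k^{-1}+\frac n\delta\,\alpha_kh_k^2-\frac\delta2\,\alpha_k\qquad(k\ge K). \tag{13}
$$

Since $Y\bullet X_k^{-1}\ge0$ for all $k$, summing (13) and using (11) yields $\sum_k\alpha_k<\infty$.

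*Step 2: the iterates converge to a positive definite matrix.* The numbers $r_k=\alpha_kh_k\le\alpha_k+\alpha_kh_k^2$ are summable. Choose $N$ with $\sum_{k\ge N}r_k\le\frac12$. By (3),

$$
(1-r_k)X_k\preceq X_{k+1}\preceq(1+r_k)X_k.
$$

Over any finite set of indices $k\ge N$ we have $\prod(1-r_k)\ge\frac12$ and $\prod(1+r_k)\le e^{1/2}<2$. Thus $\frac12X_N\preceq X_k\preceq2X_N$ for $k\ge N$. It follows that $\|X_{k+1}-X_k\|\le2\|X_N\|r_k$ for $k\ge N$, so $X_k\to\bar X$ for some $\bar X\succeq\frac12X_N\succ0$.

*Step 3: the first trial step is eventually accepted.* By (5), $S(\bar X)\bullet(\bar X-Y)\ge\delta$, so $S(\bar X)\ne0$. By continuity, $\|S_k\|$, $\|S_kX_k\|$ and $h_k$ have finite positive limits. Let $\{t_k\}$ be any positive sequence tending to zero. Then $t_kH_k\to0$, and the mean value theorem and (4) give

$$
\frac{f(X_k+t_kD_k)-f(X_k)}{t_kh_k^2}\longrightarrow\frac{\nabla f(\bar X)\bullet D(\bar X)}{h(\bar X)^2}=-1<-\sigma.
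$$

In view of (6), we conclude that

$$
\text{for all large }k,\quad t_k\le\tau\rho(X_k)\ \text{ and }\ \alpha=t_k\text{ passes (9)}. \tag{14}
$$

Now take $t_k=a_k/\big(\|S_kX_k\|\,c(\|S_k\|)\big)$. By the bounds on $c$, the ratio $t_k/a_k$ stays between two positive constants. So $t_k\to0$ and $\sum_kt_k=\infty$. By (14), $\alpha_k=t_k$ for all large $k$, which contradicts Step 1.

Therefore $f(X_k)\to f^*$. Since $\mathcal P^+$ is closed and $f$ is continuous, every accumulation point is optimal. □

## 5 The diagonal case

Suppose that $X_0$ and all the $A_i$ are diagonal, and that $f(X)$ depends only on the diagonal of $X$. All iterates are then diagonal, and (P) amounts to a convex program over a polyhedron. For this case, [9] replaces (8) by

$$
\bar\alpha_k=\min\left\{\frac{c_5}{\|S_kX_k\|^{c_4}},\ \tau\rho(X_k)\right\},\qquad 0\le c_4<1,\quad c_5>0. \tag{15}
$$

The same three steps prove the corresponding result, [9, Theorem 3].

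**Theorem 2** *In the diagonal case, under Assumptions 1–3, let $\{X_k\}$ be generated by (7), (9) and (15). Then*

(i) *$X_k\in\mathcal P^{++}$, $\{f(X_k)\}$ is nonincreasing, and $\{X_k\}$ and $\{D_k\}$ are bounded;*

(ii) *every accumulation point of $\{X_k\}$ is optimal;*

(iii) *$h_k\to0$.*

*Proof* **Proof of (i).** The proof of Theorem 1(i) applies unchanged.

**Proof of (ii).** We first recall Dikin's argument for the boundedness of the dual estimates (see [12]). Let the rows of $A\in\mathbb R^{m\times n}$ be the diagonals of the $A_i$, and let $g$ be the diagonal of $\nabla f(X)$. Then (1) reads $AX^2A^Tu=AX^2g$. Cramer's rule and the Cauchy–Binet formula give

$$
u(X)=\frac{\sum_Bw_B\,A_B^{-T}g_B}{\sum_Bw_B},\qquad w_B=(\det A_B)^2\prod_{j\in B}X_{jj}^2,
$$

where $B$ runs over the sets of $m$ columns for which $A_B$ is nonsingular. This is a convex combination, and $\{\nabla f(X_k)\}$ is bounded by (i). Hence $\{S_k\}$ is bounded.

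Suppose that $\lim f(X_k)>f^*$, and take $Y$ and $\delta$ as before. Since now $S_kX_k=H_k$, (15) gives $\alpha_k\|S_kX_kS_k\|\le c_5h_k^{1-c_4}\|S_k\|$. As $0<1-c_4<2$, the left side of (12) is at most $\delta/4+Ch_k^2$ for some constant $C$. So (13) holds with $n/\delta+C$ in place of $n/\delta$. Consequently $\sum_k\alpha_k<\infty$, and Step 2 and (14) follow as before.

By (6) and (15), $\bar\alpha_k\ge\min\{c_5h_k^{-c_4},\tau/h_k\}$, which is bounded away from zero because $h_k$ converges. Since $\alpha_k\to0$, the trial step $\alpha_k/\beta$ must fail (9) for all large $k$. This contradicts (14) with $t_k=\alpha_k/\beta$. Hence $f(X_k)\to f^*$, and (ii) follows.

**Proof of (iii).** By (3) and (4), the matrices $Z_k=X_k+D_k/h_k$ are feasible and bounded, and $h_k=\nabla f(X_k)\bullet(X_k-Z_k)$. At any accumulation point $(\hat X,\hat Z)$ of $\{(X_k,Z_k)\}$, the matrix $\hat X$ is optimal and $\hat Z$ is feasible, so $\nabla f(\hat X)\bullet(\hat X-\hat Z)\le0$. Thus $\limsup h_k\le0$. □

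## 6 Concluding remarks

The proof of Theorem 1 shows what each part of the step size rule does. The bound $\tau\rho(X_k)$ gives inequality (10). The first term in (8), with $a_k\to0$, makes the quadratic term of (10) negligible against the linear one. The Armijo test gives (11), and $\sum_ka_k=\infty$ prevents the iterates from stalling in the interior.

Our results concern objective values and accumulation points. They do not decide whether the whole sequence $\{X_k\}$ converges when the optimal solution is not unique, a question raised in [9].

## References

1. Adler, I., Monteiro, R.D.C.: Limiting behavior of the affine scaling continuous trajectories for linear programming problems. Math. Program. **50**, 29–51 (1991)
2. Bertsekas, D.P.: Nonlinear Programming, 2nd edn. Athena Scientific, Belmont (1999)
3. Bomze, I.M., Mertikopoulos, P., Schachinger, W., Staudigl, M.: Hessian barrier algorithms for linearly constrained optimization problems. SIAM J. Optim. **29**, 2100–2127 (2019)
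4. De Marchi, A., Malitsky, Y., Taylor, A.B.: Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834 (2026)
5. Dikin, I.I.: Iterative solution of problems of linear and quadratic programming. Sov. Math. Dokl. **8**, 674–675 (1967)
6. Gonzaga, C.C., Carlos, L.A.: A primal affine-scaling algorithm for constrained convex programs. Report ES-238/90, COPPE, Federal University of Rio de Janeiro (1990, revised 2002)
7. Losert, V., Akin, E.: Dynamics of games and genes: discrete versus continuous time. J. Math. Biol. **17**, 241–251 (1983)
8. Muramatsu, M.: Affine scaling algorithm fails for semidefinite programming. Math. Program. **83**, 393–406 (1998)
9. Qian, X., Liao, L.-Z., Sun, J.: A strategy of global convergence for the affine scaling algorithm for convex semidefinite programming. Math. Program. **179**, 1–19 (2020)
10. Tseng, P., Bomze, I.M., Schachinger, W.: A first-order interior point method for linearly constrained smooth optimization. Math. Program. **127**, 399–424 (2011)
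11. Tseng, P., Luo, Z.-Q.: On the convergence of the affine-scaling algorithm. Math. Program. **56**, 301–319 (1992)
12. Vanderbei, R.J., Lagarias, J.C.: I. I. Dikin's convergence result for the affine-scaling algorithm. Contemp. Math. **114**, 109–119 (1990)
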